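# The Size of the Target Set in Online Learning with Sample Path Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mannor, Tsitsiklis and Yu (2009) showed that a decision maker with sample path constraints can attain the convex hull of the reward-in-hindsight by approaching a certain convex set. They asked whether this set has an efficient description. We answer the question for linear and semidefinite descriptions with auxiliary variables. Consider games with entries in $[-1,1]$ and a fixed number $d$ of inequality constraints that can be met with margin $\rho$, and let $W=\epsilon^{-d}\rho^{1-d}$. Accuracy $\epsilon$ is achieved by a linear program with $W$ inequalities, up to a logarithm and a factor linear in the number of actions. We prove, without complexity assumptions, that both exponents are optimal. For every $\delta>0$, small $\epsilon$, and $2^{-\epsilon^{-1/6}}\le\rho\le1/(2d)$, some game with $O(\log^2W)$ actions requires $W^{1-\delta}$ inequalities. The bound extends to reformulations of the task as a finite approachability problem with a polyhedral target. With one constraint, an exact semidefinite description always exists, but it may have to be of superpolynomial size. With two constraints, there may be none of any size.

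## 1. Introduction

A decision maker (P1) plays a repeated matrix game against an arbitrary opponent (P2). She wants a high average reward and must keep $d$ average penalties below given thresholds. Her natural benchmark is the reward-in-hindsight $r^*(q)$, the best reward of a feasible mixed action against the opponent's empirical distribution $q$. Mannor, Tsitsiklis and Yu (2009) proved that $r^*$ can be unattainable, while its closed convex hull $r^c$ is attainable. For one constraint, they also proved that no continuous attainable function exceeds $r^c$.

Their attainability proof applies the theorem of Blackwell (1956) to the set $\mathcal B$ of triples $(r,c,q)$ in which $r\ge r^c(q)$ and the penalty vector $c$ is acceptable. After their Theorem 5, they leave open whether $\mathcal B$ admits an efficient description. Without constraints there is no difficulty, since $r^c=r^*$ is a maximum of one linear function per action. With constraints, later algorithms have been designed to avoid the set altogether (Bernstein and Shimkin, 2015).

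We determine how large a description must be. Suppose that the entries of the game lie in $[-1,1]$ and that the constraints can always be met with margin $\rho$. A grid of Lagrange multipliers describes $r^c$ to accuracy $\epsilon$ by a linear program of size roughly

$$W=\epsilon^{-d}\rho^{1-d}.$$

Our main result is that no linear program does substantially better. Fix $d$ and $\delta>0$. For small $\epsilon$ and $2^{-\epsilon^{-1/6}}\le\rho\le1/(2d)$, we construct a game with $O(\log^2W)$ actions that requires size $W^{1-\delta}$. In this range, the first constraint therefore costs a factor of about $1/\epsilon$, and each further constraint a factor of about $1/(\rho\epsilon)$. Changing the vector payoffs, shrinking the target, or adding finitely many forecasts does not remove this cost. These bounds concern descriptions of the target and finite approachability formulations. They are not bounds on the running time of arbitrary learning algorithms.

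Section 2 gives the definitions and reviews earlier work. Section 3 proves the upper bound. Section 4 constructs games whose multipliers store long strings of digits. Section 5 derives the matching lower bound, and shows that with two constraints and an exponentially small margin even constant accuracy can require superpolynomial size. Section 6 treats other approachability formulations, and Section 7 treats exact semidefinite descriptions. Section 8 lists open questions.

## 2. Problem definition

A constrained game consists of finite action sets $A$ and $B$, expected rewards $R(a,b)\in[-1,1]$, and expected penalty vectors $C(a,b)\in[-1,1]^d$. We extend $R$ and $C$ bilinearly. The thresholds are normalized to zero, so the acceptable penalties are those with $c\le0$ componentwise. Logarithms are to base 2.

**Assumption 1** *For every $q\in\Delta(B)$, some $p\in\Delta(A)$ satisfies $C(p,q)\le0$.*

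This assumption holds throughout. The game has *margin* $\rho\in(0,1]$ if $p$ can always be chosen so that every component of $C(p,q)$ is at most $-\rho$.

### 2.1 The reward-in-hindsight and its convex hull

Let
$$r^*(q)=\max\{R(p,q):p\in\Delta(A),\ C(p,q)\le0\}.$$
Its closed convex hull $r^c$ is the largest lower semicontinuous convex function below $r^*$. The target set is
$$\mathcal B=\{(r,c,q):q\in\Delta(B),\ r\ge r^c(q),\ c\le0\}.$$
It is the product of an orthant and the epigraph of $r^c$, so we study that epigraph.

Define the Lagrangian of action $a$, and the upper envelope of the Lagrangians, by
$$\ell_a(\lambda,q)=R(a,q)-\lambda\cdot C(a,q),\qquad g(\lambda,q)=\max_a\ell_a(\lambda,q).$$
Linear programming duality gives
$$r^*(q)=\min_{\lambda\ge0}g(\lambda,q),\tag{2.1}$$
and the minimum is attained. With margin $\rho$, we have $g(\lambda,q)\ge-1+\rho\|\lambda\|_1$. Every minimizer then satisfies
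$$\|\lambda\|_1\le2/\rho,\tag{2.2}$$
and in particular $r^*$ is continuous.

We will specify games by listing their Lagrangians. An expression that is affine in $\lambda$ and linear in $q$ determines a row of $R$ and of $C$. Constants are made linear in $q$ by using $\sum_bq(b)=1$.

### 2.2 The objective

The *size* of a polyhedron is the least $s$ such that it is an affine image of a set defined by $s$ linear inequalities and any number of linear equations. This is also called its extension complexity. There is no restriction on the number of auxiliary variables or on the coefficients.

**Definition 1** *An $\epsilon$-description of $r^c$ is a function $f:\Delta(B)\to\mathbb R$ whose epigraph is a polyhedron and which satisfies $|f-r^c|\le\epsilon$. Its size is the size of its epigraph.*

We seek the smallest size that suffices for all games with $d$ constraints and margin $\rho$. We write $W=\epsilon^{-d}\rho^{1-d}$ throughout.

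### 2.3 Related works

Bernstein and Shimkin (2015) approach $\mathcal B$ at rate $t^{-1/2}$ using only constrained best responses and scalar matrix games. Mannor, Perchet and Stoltz (2014) also avoid projections. AmaniHamedani and Walton (2026) attain the best approachable level of an objective without knowing it in advance. These are algorithmic results, and we know of no earlier lower bound on descriptions of $\mathcal B$.

Mannor and Tsitsiklis (2009) proved that testing approachability is NP-hard, and gave an approximate test in fixed dimension. Boveroux et al. (2026) prove NP-hardness for linear programs with parametric constraint matrices, building on Matsui (1996). The idea of storing many digits in one number, using geometric weights and variables for pairwise products, is from Matsui's reduction. We need a version that is stable under errors and wastes almost no precision.

Our lower bound uses the factorization method of Yannakakis (1991), the squared inequalities of Fiorini et al. (2015), and their shifted form due to Braun et al. (2015). The proof of Lemma 5 follows the direct sum argument of Bar-Yossef et al. (2004). Information arguments of this kind were brought to extended formulations by Braverman and Moitra (2013) and Braun and Pokutta (2016).

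The matrix in Lemma 5 is a form of lopsided disjointness; see Pătraşcu (2011) and, for nonnegative rank, Sinha (2018). To obtain the exact exponents we need a rank bound that is nearly linear in the number of rows and survives a positive shift of the entries. Kwan, Sauermann and Zhao (2022) obtain a nearly linear bound for another matrix, by an argument that relies on its zero entries. We prove the bound that we need in full.

## 3. A Grid of Multipliers Describes the Convex Hull

We discretize the length of $\lambda$ geometrically and its direction uniformly. The resulting pieces are joined by the disjunctive construction of Balas (1998).

**Theorem 2** *Let the game have $d\ge1$ constraints and margin $\rho$, and let $\epsilon\in(0,1]$. There is an $\epsilon$-description $f\ge r^c$ of size at most*
$$K_d\,(|A|+|B|)\,W\log\frac{2}{\rho\epsilon},$$
*where $K_d$ depends only on $d$.*

**Proof** Consider the radii $s_k=\epsilon(1+\epsilon/4)^k$, $k\ge0$, that are at most $2/\rho$. Let $\Gamma$ consist of $0$ and all $\lambda\ge0$ such that $\|\lambda\|_1$ is one of these radii and $\lambda_1,\dots,\lambda_{d-1}$ are multiples of $\epsilon/(4d)$. There are $O(\epsilon^{-1}\log(2/(\rho\epsilon)))$ radii, and each carries at most $(1+8d/(\rho\epsilon))^{d-1}$ points.

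We claim that $\min_{\lambda\in\Gamma}g(\lambda,q)\le r^*(q)+\epsilon$. The function $g(\cdot,q)$ is convex and 1-Lipschitz for the $\ell_1$ norm. Let $\lambda^*$ attain (2.1). If $\|\lambda^*\|_1\le\epsilon$, then $\lambda=0$ suffices.

Otherwise, by (2.2), there is $t\in[1-\epsilon/4,1]$ such that $\|t\lambda^*\|_1$ is one of the radii. Convexity gives
$$g(t\lambda^*,q)\le t\,r^*(q)+(1-t)\le r^*(q)+\epsilon/2.$$
Round the first $d-1$ coordinates of $t\lambda^*$ down to multiples of $\epsilon/(4d)$, and add the remainder to the last coordinate. The resulting point lies in $\Gamma$ and is within $\epsilon/2$ of $t\lambda^*$. This proves the claim.

Let $f(q)$ be the minimum of $\sum_{\lambda\in\Gamma}t_\lambda$ over scalars $t_\lambda$ and vectors $q_\lambda\in\mathbb R^B$ satisfying
$$\sum_{\lambda\in\Gamma}q_\lambda=q,\qquad q_\lambda\ge0,\qquad t_\lambda\ge\ell_a(\lambda,q_\lambda)\quad(a\in A,\ \lambda\in\Gamma).$$
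The epigraph of $f$ has size at most $|\Gamma|(|A|+|B|)+1$.

If $q_\lambda\ne0$, then (2.1) gives $t_\lambda\ge\|q_\lambda\|_1\,r^*(q_\lambda/\|q_\lambda\|_1)$. If $q_\lambda=0$, then $t_\lambda\ge0$. Hence $f\ge r^c$. Placing all of $q$ on one multiplier gives $f\le r^*+\epsilon$. Since $f$ is closed and convex, $f\le r^c+\epsilon$. ■

## 4. Storing Digits in the Multipliers

We now construct a small game in which $r^*$ vanishes at many prescribed points and grows at a controlled rate away from them. To keep all Lagrangians small, $q$ will have to spell out the digits of the multipliers.

Fix an integer $M\ge2$, and let $[M]=\{0,\dots,M-1\}$ and $\beta=4M$. Fix integers $m_1,\dots,m_d\ge0$ with sum $n\ge1$. The digit positions are
$$J=\{(j,k):1\le j\le d,\ 1\le k\le m_j\},$$
and those with first coordinate $j$ form *block* $j$. A string $z\in[M]^J$ encodes the numbers
$$\theta_j(z)=\sum_{k=1}^{m_j}\beta^{-k}z_{(j,k)}\in[0,1/4].$$
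We will repeatedly use the bound
$$(M-1)\sum_{l>k}\beta^{-l}\le\beta^{-k}/4,\qquad k\ge0.\tag{4.3}$$

Let P2's action set be $B=J\times J\times[M]\times[M]$. For $q\in\Delta(B)$, write
$$y_{ii'}(u,v)=n^2q(i,i',u,v),\qquad x_i(u)=y_{ii}(u,u).$$
Each string $z$ determines a distribution $q^z$ by $y_{ii'}(u,v)=1\{z_i=u,\ z_{i'}=v\}$. Let
$$P=\operatorname{conv}\{q^z:z\in[M]^J\}.$$

The following linear functions of $q$ vanish at every $q^z$. We call them the *consistency forms*:
$$\sum_ux_i(u)-1,\qquad\sum_vy_{ii'}(u,v)-x_i(u),\qquad\sum_uy_{ii'}(u,v)-x_{i'}(v).$$
For $i=(j,k)$ and $u\in[M]$, define also
$$h_{iu}=\beta^{-k}u\,x_i(u)+\sum_{l\le m_j,\ l\ne k}\beta^{-l}\sum_vv\,y_{i,(j,l)}(u,v).$$
At $q^z$ we have $h_{iu}=\theta_j(z)x_i(u)$. The next lemma shows that these equations determine the points $q^z$, even when they hold only approximately. Minima and maxima over $j$ are taken over the nonempty blocks.

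**Lemma 3** *Let $q\in\Delta(B)$, $\theta\in\mathbb R^d$ and $\sigma_1,\dots,\sigma_d\ge0$. Suppose that every consistency form has absolute value at most $\min_j\sigma_j$. Suppose also that $|\theta_jx_i(u)-h_{iu}|\le\sigma_j$ for every $j$, every $i$ in block $j$, and every $u$. Then some string $z$ satisfies*
$$\|q-q^z\|_1\le14M\max_j\sigma_j(20M)^{m_j}.$$

**Proof** In each block, choose the digits of $z$ to minimize $|\theta_j-\theta_j(z)|$. Put
$$e_i=\sum_u|u-z_i|\,x_i(u).$$
We first bound $e_i$ within one block, and drop $j$ from the notation.

Fix a position $k$ and a digit $u\ne z_k$. Let $z'$ be $z$ with its $k$th digit replaced by $u$. The choice of $z$ and the triangle inequality give
$$|\theta-\theta(z')|\ge\tfrac12\beta^{-k}|u-z_k|.$$
Moreover,
$$h_{ku}-\theta(z')x_k(u)=\sum_{l\ne k}\beta^{-l}\Big[\sum_v(v-z_l)y_{kl}(u,v)+z_l\Big(\sum_vy_{kl}(u,v)-x_k(u)\Big)\Big].$$
By (4.3), the second terms in the brackets contribute at most $\sigma/4$ in absolute value. Therefore
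$$\tfrac12\beta^{-k}|u-z_k|\,x_k(u)\le\tfrac54\sigma+\sum_{l\ne k}\beta^{-l}\sum_v|v-z_l|\,y_{kl}(u,v).$$
By (4.3) again, the terms with $l>k$ sum to at most $\beta^{-k}(x_k(u)+\sigma)/4$. Since $|u-z_k|\ge1$, it follows that
$$\tfrac14\beta^{-k}|u-z_k|\,x_k(u)\le\tfrac32\sigma+\sum_{l<k}\beta^{-l}\sum_v|v-z_l|\,y_{kl}(u,v).$$
Sum over $u\ne z_k$, and use $\sum_uy_{kl}(u,v)\le x_l(v)+\sigma$ and (4.3). This gives
$$\beta^{-k}e_k\le8M\sigma+4\sum_{l<k}\beta^{-l}e_l.$$
By induction, $\beta^{-k}e_k\le8M\sigma\,5^{k-1}$, and hence $e_k\le2M\sigma(20M)^k$.

Now let $\bar\sigma=\max_j\sigma_j(20M)^{m_j}$, so that $e_i\le2M\bar\sigma$ for all $i\in J$. For any $i,i'$, the mass of $y_{ii'}$ outside the entry $(z_i,z_{i'})$ is at most
$$e_i+e_{i'}+2M\bar\sigma\le6M\bar\sigma.$$
Its total mass is within $(M+1)\bar\sigma\le2M\bar\sigma$ of 1. So $y_{ii'}$ is within $14M\bar\sigma$, in $\ell_1$ distance, of the unit mass at $(z_i,z_{i'})$. Averaging over the $n^2$ pairs proves the lemma. ■

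Fix $0<\rho\le1/(2d)$, and set $\Lambda=1/(2d\rho)\ge1$ and $\kappa=1/(2n^2)$. The *digit game* has one action of P1 for each of the following Lagrangians.

1. $-1+\rho(\lambda_1+\dots+\lambda_d)$.
2. $1-\lambda_1/\Lambda$.
3. $\pm\kappa\lambda_1F(q)$, for each consistency form $F$.
4. $\pm\kappa[(\lambda_1/\Lambda-1)x_i(u)-h_{iu}]$, for $i$ in block 1 and $u\in[M]$.
5. $\pm\kappa[\lambda_jx_i(u)-\lambda_1h_{iu}]$, for $j\ge2$, $i$ in block $j$, and $u\in[M]$.

All rewards and penalties lie in $[-1,1]$, and each player has $O(n^2M^2)$ actions. The first action always incurs penalty $-\rho$ in every component, so the game has margin $\rho$.

Block 1 is stored in the size of $\lambda_1$. The other blocks are stored in the ratios $\lambda_j/\lambda_1$, which are tested about $\Lambda$ times more precisely. Accordingly, put
$$\zeta_1=(20M)^{m_1},\qquad\zeta_j=(20M)^{m_j}/\Lambda\quad(j\ge2),\qquad\gamma=\frac1{56Mn^2\max_j\zeta_j},$$
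where the maximum is again over nonempty blocks. Let $\operatorname{dist}$ denote $\ell_1$ distance.

**Proposition 4** *In the digit game, $r^c=0$ on $P$, and*
$$r^*(q)\ge\min\{1/2,\ \gamma\operatorname{dist}(q,P)\}.$$
*If $\gamma\le1/4$, then $r^c(q)\ge\gamma\operatorname{dist}(q,P)$.*

**Proof** At $q^z$, take $\lambda_1=\Lambda(1+\theta_1(z))$ and $\lambda_j=\lambda_1\theta_j(z)$ for $j\ge2$. Then $\lambda_1\ge\Lambda$ and $\|\lambda\|_1\le2d\Lambda=1/\rho$. The first two Lagrangians are nonpositive and all others vanish, so $r^*(q^z)\le0$. The pairs of opposite Lagrangians give $r^*\ge0$ everywhere. Hence $r^c=0$ on $P$.

Next, let $\tau=r^*(q)=g(\lambda,q)$, and suppose that $\tau\le1/2$. The second Lagrangian forces $\lambda_1\ge\Lambda/2$. The remaining ones show that Lemma 3 applies with
$$\theta_1=\lambda_1/\Lambda-1,\quad\sigma_1=4n^2\tau,\qquad\theta_j=\lambda_j/\lambda_1,\quad\sigma_j=4n^2\tau/\Lambda\quad(j\ge2).$$
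It gives $\operatorname{dist}(q,P)\le\tau/\gamma$, which proves the bound on $r^*$.

Distances in the simplex are at most 2. So if $\gamma\le1/4$, the continuous convex function $\gamma\operatorname{dist}(\cdot,P)$ lies below $r^*$, and therefore below $r^c$. ■

Each digit takes $M$ values and costs a factor $20M$ in precision. For large $M$, the loss in the exponent is arbitrarily small.

## 5. Tightness of the Grid

The polytope $P$ is generated by $M^n$ points. We show that every close approximation to it has size almost as large, even with auxiliary variables. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 5** *Let $M\ge4$, $n\ge1$ and $0\le\eta\le\eta_M:=(2M^22^M)^{-3}$. Index rows by $z\in[M]^n$, and columns by tuples $\omega=(\omega_1,\dots,\omega_n)$ of subsets of $[M]$. The matrix*
$$S(z,\omega)=\big(|\{i:z_i\notin\omega_i\}|-1\big)^2+\eta$$
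*has nonnegative rank at least $(M/(16\log M))^n$.*

**Proof** Suppose that $S(z,\omega)=\sum_{\pi=1}^s\phi_\pi(z)\psi_\pi(\omega)$ with nonnegative factors. Let the pairs $(Z_i,\Omega_i)$ be independent and uniform on $\{(u,w):u\in w\subseteq[M]\}$. Then $S(Z,\Omega)=1+\eta$, so we may define a random index $\Pi$ by
$$\Pr(\Pi=\pi\mid Z,\Omega)=\phi_\pi(Z)\psi_\pi(\Omega)/(1+\eta).$$

Put $\alpha=1/\log M$. For each $i$, use an independent coin to reveal $Z_i$ with probability $\alpha$, and $\Omega_i$ otherwise. Let $F_i$ record the coin and the revealed value. The pairs $(Z_i,\Omega_i)$ remain independent given $F=(F_1,\dots,F_n)$. Writing $H$ for entropy and $I$ for mutual information, we obtain
$$\log s\ge I(Z,\Omega;\Pi\mid F)\ge\sum_{i=1}^nI(Z_i,\Omega_i;\Pi\mid F).\tag{5.4}$$

*Reduction to one position.* Fix $i$, and condition from now on upon a value of $F_{-i}$. In every other position, one member of the pair is then fixed. So $Z_{-i}$, $\Omega_{-i}$ and $(Z_i,\Omega_i)$ are independent. For $u\in[M]$ and $w\subseteq[M]$, define
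$$\bar\phi_\pi(u)=\mathbb E\,\phi_\pi(u,Z_{-i})/(1+\eta),\qquad\bar\psi_\pi(w)=\mathbb E\,\psi_\pi(w,\Omega_{-i}).$$
The sum $\sum_\pi\bar\phi_\pi(u)\bar\psi_\pi(w)$ equals 1 if $u\in w$, and is at most $\eta$ otherwise. When $u\in w$, its terms form the conditional law of $\Pi$ given $(Z_i,\Omega_i)=(u,w)$.

*Rounding the factors.* Let $D=M2^M$ be the number of all pairs $(u,w)$. Let $\xi=1/(2MD)$, so that $\eta\le\xi^3$. Put $\mu_\pi=\max\bar\phi_\pi\cdot\max\bar\psi_\pi$, and discard the indices with $\mu_\pi=0$. Each $\mu_\pi$ is an entry of the $\pi$th rank-one term, so $\sum_\pi\mu_\pi\le D$. Define
$$X_\pi=\{u:\bar\phi_\pi(u)\ge\xi\max\bar\phi_\pi\},\qquad Y_\pi=\{w:\bar\psi_\pi(w)\ge\xi\max\bar\psi_\pi\}.$$
Call $\pi$ *clean* if $u\in w$ for all $(u,w)\in X_\pi\times Y_\pi$.

An index that is not clean contributes at least $\xi^2\mu_\pi$ to some entry with $u\notin w$. The sum of $\mu_\pi$ over such indices is therefore at most $D\eta/\xi^2\le D\xi$. Also, for any $(u,w)$, the indices with $(u,w)\notin X_\pi\times Y_\pi$ contribute at most $\xi\sum_\pi\mu_\pi\le D\xi$ to that entry. Hence the event
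$$E=\{\Pi\text{ is clean and }(Z_i,\Omega_i)\in X_\Pi\times Y_\Pi\}$$
fails with probability at most $2D\xi=1/M$.

*Counting.* Given $E$ and $\Pi=\pi$, let $k=|X_\pi|$. Then $Z_i$ has at most $k$ possible values. The set $\Omega_i$ contains $X_\pi$, so it has at most $2^{M-k}$ possible values. Since $\log(\alpha k)\le\alpha k$,
$$(1-\alpha)\log k+\alpha(M-k)\le\alpha M+\log\log M.$$
When $E$ fails, we use the trivial entropy bounds $\log M$ and $M$. The indicator of $E$ carries at most one bit, so
$$(1-\alpha)H(Z_i\mid\Pi)+\alpha H(\Omega_i\mid\Pi)\le1+\alpha M+\log\log M+\frac{\log M}{M}.$$
On the other hand, $H(\Omega_i\mid Z_i)=M-1$ and
$$H(Z_i\mid\Omega_i)=\log M+M-1-H(\Omega_i)\ge\log M-1.$$
Subtracting, and using $\alpha\log M=1$, we get
$$(1-\alpha)I(Z_i;\Pi\mid\Omega_i)+\alpha I(\Omega_i;\Pi\mid Z_i)\ge\log M-\log\log M-4.$$
The average of the left side over $F_{-i}$ is the $i$th term of (5.4). Summing over $i$ proves the lemma. ■

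We can now prove the main result. It is stated for accuracy $2\epsilon$, for use in Section 6, and so it also applies to accuracy $\epsilon$.

**Theorem 6** *Fix $d\ge1$ and $\delta\in(0,1)$. There are $\epsilon_0>0$ and $K$, depending only on $d$ and $\delta$, with the following property. If*
$$0<\epsilon\le\epsilon_0,\qquad2^{-\epsilon^{-1/6}}\le\rho\le\frac1{2d},\tag{5.5}$$
*then there is a game with $d$ constraints, margin $\rho$, and at most $K\log^2W$ actions per player, in which every $2\epsilon$-description of $r^c$ has size at least $W^{1-\delta}$.*

**Proof** Choose $M\ge4$ so that $M/(16\log M)\ge(20M)^{1-\delta/2}$. Let $L=\log W$. By (5.5),
$$\log(1/\epsilon)\le L\le d\log(1/\epsilon)+d\epsilon^{-1/6}.$$
Thus $L\to\infty$ and $\epsilon L^5\to0$ as $\epsilon\to0$, uniformly in $\rho$.

Use the digit game with
$$m_1=\Big\lfloor\log_{20M}\frac1{\epsilon L^5}\Big\rfloor,\qquad m_j=m_1+\lfloor\log_{20M}\Lambda\rfloor\quad(j\ge2).$$
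For small $\epsilon_0$, we have $m_1\ge1$, $\max_j\zeta_j=(20M)^{m_1}$, and $\gamma\le1/4$. Furthermore,
$$c\,WL^{-5d}\le(20M)^n\le W\tag{5.6}$$
for some $c=c(d,M)>0$. In particular $n\le L$, which gives the stated number of actions.

Let $f$ be a $2\epsilon$-description of size $s$, and let $Q=\{q\in\Delta(B):f(q)\le2\epsilon\}$. This is a slice of the epigraph, so it has size at most $s$. By Proposition 4, $P\subseteq Q$, and every point of $Q$ is within distance $4\epsilon/\gamma$ of $P$.

For a tuple $\omega=(\omega_i)_{i\in J}$ of subsets of $[M]$, define the linear function
$$\chi_\omega(q)=\sum_{i,i',u,v}y_{ii'}(u,v)\Big(1\{u\notin\omega_i\}-\frac1n\Big)\Big(1\{v\notin\omega_{i'}\}-\frac1n\Big).$$
Then $\chi_\omega(q^z)=(|\{i:z_i\notin\omega_i\}|-1)^2$, so $\chi_\omega\ge0$ on $P$. Its coefficients as a function of $q$ are at most $n^2$ in absolute value. Hence $\chi_\omega+\eta\ge0$ on $Q$, where
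$$\eta=\frac{4n^2\epsilon}{\gamma}=224Mn^4(20M)^{m_1}\epsilon\le\frac{224M}{L}.$$
For small $\epsilon_0$, this is at most $\eta_M$.

Write $Q$ as an affine image of a polyhedron with at most $s$ inequalities, and choose a preimage of each $q^z$. By Farkas' lemma, on this polyhedron the pullback of $\chi_\omega+\eta$ is a nonnegative combination of the slacks of the inequalities and the constant 1. Evaluating at the chosen preimages writes the matrix of Lemma 5 as a sum of at most $s+1$ nonnegative rank-one matrices. By that lemma and (5.6),
$$s+1\ge\Big(\frac M{16\log M}\Big)^n\ge\big(c\,WL^{-5d}\big)^{1-\delta/2}.$$
For small $\epsilon_0$, the right side exceeds $W^{1-\delta}+1$. ■

**Remark 7** *Consider any upper bound of the form $\operatorname{poly}(|A|,|B|)\,\epsilon^{-x}\rho^{-y}$ that holds for all games with $d$ constraints. Taking $\rho=1/(2d)$ in Theorem 6 shows that $x\ge d$. Taking $\rho=\epsilon^k$, with $k$ fixed and arbitrarily large, shows that $y\ge d-1$. Thus neither exponent in Theorem 2 can be lowered, even by raising the other.*

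### 5.1 Constant accuracy

For $d=1$, the margin enters Theorem 2 only through a logarithm. A game with $O(n^2)$ actions and margin $2^{-O(n)}$ then has a description of size $O(n^3)$ at any fixed accuracy. A second constraint changes this.

We use a theorem of Kothari, Meka and Raghavendra (2017). A *linear relaxation of Max-Cut* on $n$ vertices is a single polyhedron that contains a designated point for each cut. Each graph is assigned an affine objective, whose value at these points is the fraction of edges cut. They prove that for every $\epsilon'>0$ there is $c>0$ such that, for large $n$, a relaxation whose optimum is always within a factor $2-\epsilon'$ of the true optimum needs at least $2^{n^c}$ inequalities.

**Theorem 8** *For every $\epsilon\in(0,1/4)$ there is $c>0$ such that the following holds for all large $n$. Some game with two constraints, $O(n^2)$ actions and margin $2^{-O(n)}$ has no $\epsilon$-description of size less than $2^{n^c}$.*

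**Proof** Use the digit game with $d=M=2$, $m_1=0$, $m_2=n$ and $\Lambda=112n^440^n$. Then $\rho=1/(4\Lambda)$ and $\gamma=n^2$. For a graph on $J$ with nonnegative edge weights $\nu_{ii'}$ summing to 1, put
$$\operatorname{cut}(q)=1-\sum_{i<i'}\nu_{ii'}\big[y_{ii'}(0,0)+y_{ii'}(1,1)\big].$$
At $q^z$, this is the weight of the cut $z$. The largest cut weight, denoted by $\mathrm{opt}$, is at least $1/2$.

The affine function $\operatorname{cut}-\mathrm{opt}$ is at most $1/2$ on the simplex. It is also nonpositive on $P$ and $n^2$-Lipschitz. By Proposition 4 it lies below $r^*$, and hence below $r^c$.

Let $f$ be an $\epsilon$-description and $Q=\{q:f(q)\le\epsilon\}$. Then $Q$ contains every $q^z$, and on $Q$ we have
$$\operatorname{cut}(q)\le\mathrm{opt}+2\epsilon\le(1+4\epsilon)\,\mathrm{opt}.$$
Any polyhedron that maps affinely onto $Q$ is therefore a relaxation with factor $1+4\epsilon<2$, and the cited bound applies. ■

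## 6. Other Finite Approachability Formulations Are Not Much Smaller

A learning task can be cast as an approachability problem in many ways. Regret matching replaces Blackwell's payoff vector by a vector of regrets (Hart and Mas-Colell, 2000). Approximate calibration uses finitely many forecasts as actions and a ball as the target (Mannor and Stoltz, 2010). One could also try to approach a simple subset of $\mathcal B$. The following definition allows all of these changes, provided that the target is polyhedral.

Let $A'$ be a finite set of labels, and let each label $a'$ prescribe a mixed action $p_{a'}\in\Delta(A)$. Let $U:A'\times B\to\mathbb R^k$ be any vector payoff, in any dimension. For $\mu\in\Delta(A'\times B)$, write $U(\mu)$, $r(\mu)$ and $c(\mu)$ for the averages of $U(a',b)$, $R(p_{a'},b)$ and $C(p_{a'},b)$. Write $q(\mu)$ for the marginal on $B$.

**Definition 9** *An $\epsilon$-formulation of a game with margin $\rho$ consists of such labels and payoffs, together with a polyhedron $\mathcal S\subseteq\mathbb R^k$, such that:*

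*(i) $\mathcal S$ is approachable in the game with payoff $U$;*

*(ii) if $U(\mu)\in\mathcal S$, then $r(\mu)\ge r^c(q(\mu))-\epsilon$ and every component of $c(\mu)$ is at most $\rho\epsilon$.*

*Its size is $|A'|$ plus the size of $\mathcal S$.*

Condition (ii) says that reaching the target guarantees the desired performance. By the theorem of Blackwell (1956), condition (i) holds exactly when, for every $q$, some $p'\in\Delta(A')$ satisfies $U(p'\otimes q)\in\mathcal S$.

**Theorem 10** *Fix $d\ge1$. For $\epsilon\in(0,1]$, every game with margin $\rho$ has an $\epsilon$-formulation of size $O((|A|+|B|)W\log(2/(\rho\epsilon)))$. Conversely, fix $\delta\in(0,1)$, and suppose that (5.5) holds with a sufficiently small $\epsilon_0$. Then some game with margin $\rho$ and $O(\log^2W)$ actions has no $\epsilon$-formulation of size less than $W^{1-\delta}$.*

**Proof** For the upper bound, take $f$ from Theorem 2. Let $A'=A$ and $U(a,b)=(R(a,b),C(a,b),e(b))$, where $e(b)$ is the $b$th unit vector. Put
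$$\mathcal S=\{(r,c,q):q\in\Delta(B),\ r\ge f(q)-\epsilon,\ c\le0\}.$$
Since $f-\epsilon\le r^*$, a constrained best response verifies (i). Since $f\ge r^c$, condition (ii) holds.

For the lower bound, take an $\epsilon$-formulation of size $s$, and define
$$f(q)=\min\{r(\mu):\mu\in\Delta(A'\times B),\ q(\mu)=q,\ U(\mu)\in\mathcal S\}.$$
By (i), the minimum is over a nonempty set. By (ii), $f\ge r^c-\epsilon$. The epigraph of $f$ is a polyhedron of size at most $|B|s+1$.

Given $q$, choose $p'$ as in Blackwell's condition, and let $p=\sum_{a'}p'(a')p_{a'}$. By (ii), every component of $C(p,q)$ is at most $\rho\epsilon$. If $\lambda$ attains (2.1), then (2.2) gives
$$f(q)\le R(p,q)\le g(\lambda,q)+\lambda\cdot C(p,q)\le r^*(q)+2\epsilon.$$
As $f$ is closed and convex, $f\le r^c+2\epsilon$. So $f$ is a $2\epsilon$-description.

Apply this to the game of Theorem 6 with $\delta/2$ in place of $\delta$. We obtain $|B|s+1\ge W^{1-\delta/2}$. Since $|B|=O(\log^2W)$, the claim follows for small $\epsilon_0$. ■

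The algorithm of Bernstein and Shimkin (2015) is not subject to this bound. It selects auxiliary mixed actions from a continuum as play proceeds, so it has no finite list of labels fixed in advance.

## 7. Exact Semidefinite Descriptions

The function $r^c$ need not be polyhedral, so exact descriptions call for a richer language. A *semidefinite description of size $s$* represents a set as an affine image of an affine slice of the cone of positive semidefinite $s\times s$ matrices. The class of sets with such descriptions is closed under affine images, affine slices and Minkowski sums. The first two operations do not increase the size.

We use three published results.

- **(a)** The closed convex hull of a semialgebraic set of dimension at most one has a semidefinite description (Scheiderer, 2018a).
- **(b)** Every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull has no semidefinite description (Scheiderer, 2018b).
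- **(c)** Every semidefinite description of $\operatorname{conv}\{zz^\top:z\in\{0,1\}^n\}$ has size $2^{\Omega(n^{2/13})}$ (Lee, Raghavendra and Steurer, 2015).

The number of constraints plays the role of the dimension in (a) and (b).

**Theorem 11** *(i) In every game with one constraint that satisfies Assumption 1, the epigraph of $r^c$ has a semidefinite description.*

*(ii) There are games with one constraint, margin $1/2$ and $O(n^2)$ actions in which every such description has size $2^{\Omega(n^{2/13})}$.*

*(iii) There is a game with two constraints and margin 1 in which neither the epigraph of $r^c$ nor $\mathcal B$ has a semidefinite description.*

**Proof** (i) For $\lambda\ge0$, consider the possibly empty polytope
$$K_\lambda=\{(r,q):q\in\Delta(B),\ g(\lambda,q)\le r\le1\}.$$
By (2.1), the union of these polytopes is the bounded set $K=\{(r,q):r^*(q)\le r\le1\}$.

The set of pairs $(\lambda,v)$ such that $v$ is a vertex of $K_\lambda$ is semialgebraic. It has finite fibers over the single parameter $\lambda$, so its dimension is at most one. The same bound holds for its projection $V$ onto the coordinate $v$. The sets $V$ and $K$ have the same closed convex hull, which is compact and has a semidefinite description by (a). Adding the ray $\{(r,0):r\ge0\}$ gives the epigraph of $r^c$.

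(ii) Use the digit game with $d=1$, $M=2$, $m_1=n$ and $\rho=1/2$. By Proposition 4, the slice $r=0$ of the epigraph is $P$. The linear map $q\mapsto(y_{ii'}(1,1))_{i,i'}$ sends $P$ onto the polytope in (c).

(iii) Let $\Theta=\{\lambda\in\mathbb R^2_+:\lambda_1+\lambda_2\le1\}$. Apply (b) to $\Theta$, and let $k$ be the degree of the resulting polynomial map. Let $v(\lambda)$ be the vector of the $N$ monomials $\lambda_1^i\lambda_2^j$ with $i+j\le k$. The polynomial map is a linear function of $v(\lambda)$. Hence the compact set $\operatorname{conv}v(\Theta)$ has no semidefinite description.

Give P2 one action $(i,j)$ for each monomial, and one extra action. Give P1 the Lagrangians
$$-1+\lambda_1+\lambda_2,\qquad\pm\big(q(0,0)-1/N\big),$$
and, for $i+j<k$,
$$\pm\big(q(i+1,j)-\lambda_1q(i,j)\big),\qquad\pm\big(q(i,j+1)-\lambda_2q(i,j)\big).$$
All entries lie in $[-1,1]$, and the first action gives margin 1.

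We have $g\ge0$, with equality exactly when $\lambda\in\Theta$ and $q(i,j)=\lambda_1^i\lambda_2^j/N$ for all $(i,j)$. Every $\lambda\in\Theta$ occurs in this way, because the extra action can take the remaining probability.

The function $r^*$ is continuous and nonnegative on a compact set, so the zero set of $r^c$ is the convex hull of the zero set of $r^*$. The slice $r=0$ of the epigraph therefore maps linearly onto $\operatorname{conv}v(\Theta)$, and the epigraph has no semidefinite description. The same holds for $\mathcal B$, since the epigraph is its slice $c=0$. ■

## 8. Conclusions

For a fixed number of constraints, a grid of Lagrange multipliers achieves the best possible worst-case exponents among all linear descriptions of $r^c$. The same exponents govern finite approachability formulations with polyhedral targets. The case of one constraint, which is the setting of the tightness theorem of Mannor, Tsitsiklis and Yu, is special in two further ways. Its descriptions depend at most logarithmically on the margin, and an exact semidefinite description always exists. Both properties fail for two constraints.

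Three questions remain. First, we do not know the optimal exponents for approximate semidefinite descriptions, which could be smaller than the linear ones. Second, the games of Theorem 6 grow slowly with $1/\epsilon$, so the theorem does not determine the rate for a single fixed game as $\epsilon\to0$. Third, for margins below the range (5.5), Theorem 8 gives superpolynomial growth but does not match the upper bound.

## References

A. AmaniHamedani and N. Walton. Optimization subject to approachability. arXiv:2612.28776, 2026.

E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *Journal of Machine Learning Research*, 16:747–773, 2015.

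D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3):756–772, 2015.

G. Braun and S. Pokutta. Common information and unique disjointness. *Algorithmica*, 76(3):597–629, 2016.

M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *Proceedings of STOC*, 2013.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

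P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. In *Proceedings of COLT*, 2014.

S. Mannor and G. Stoltz. A geometric proof of calibration. *Mathematics of Operations Research*, 35(4):721–727, 2010.

S. Mannor and J. N. Tsitsiklis. Approachability in repeated games: Computational aspects and a Stackelberg variant. *Games and Economic Behavior*, 66(1):315–325, 2009.

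S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *Journal of Machine Learning Research*, 10:569–590, 2009.

T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 40(3):827–847, 2011.

C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM Journal on Applied Algebra and Geometry*, 2(1):1–25, 2018a.

C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2(1):26–44, 2018b.

M. Sinha. Lower bounds for approximating the matching polytope. In *Proceedings of SODA*, 2018.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
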